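\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vy}{{\bf y}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tK}{\widetilde K}
\newcommand{\toD}{\xrightarrow{\cal D}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\refitem}{\smallskip\noindent}

\begin{document}

\title{Asymptotic efficiency of the CGEM-EV estimating functions for Mat\'ern
fields: joint limits, scattered sites and unknown noise variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Gaussian Mat\'ern field of known regularity $\nu>0$, observed with
white noise. Girard's CGEM-EV method estimates the variance empirically, and
the range by matching this variance to a conditional mean Gibbs energy. Its
near-efficiency is known for a one-dimensional grid and a known noise variance,
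when first the sample size tends to infinity and then the grid step tends to
$0$. We determine its efficiency in a single limit, in dimensions $d\le3$, for
scattered sites, and with no relation imposed between the mesh and the size of
the domain. The microergodic parameter is estimated with full efficiency, even
on a fixed domain, as Girard conjectured. On expanding domains, the inefficiency
for the variance and the range is an explicit function of $(\nu,d)$, equal to
$(\nu+1)^2/(2\nu+1)$ in the plane. For $d\ge4$ the inefficiency for the variance
is infinite. Under a mild condition on the mesh, nothing is lost when the noise
variance is also estimated. Finally we examine the conjecture that the
estimating equation is well posed for every fixed grid step. It is true when the
signal-to-noise ratio exceeds a finite threshold, and false when this ratio is
below $1$. For $\nu=1/2$ the threshold is exactly $1$.
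\end{abstract}

\section{Introduction}

We consider a centered stationary Gaussian field $Z$ on $\R^d$ whose spectral
density is $\tau^2g_\theta$, where
$$
g_\theta(\omega):=\frac{C_{\nu,d}\,\theta^{2\nu}}{(\theta^2+|\omega|^2)^{m}},
\qquad m:=\nu+\frac d2,\qquad
C_{\nu,d}:=\frac{\Gamma(m)}{\pi^{d/2}\Gamma(\nu)}. \eqno(1.1)
$$
Here $\nu>0$ is known, $\tau^2$ is the variance, $\theta$ is the inverse range,
and $c:=\tau^2\theta^{2\nu}$ is the microergodic parameter. The field is observed
at distinct sites $x_1,\dots,x_n$, with independent Gaussian errors of variance
$\sigma^2\ge0$. If $R_\theta$ is the correlation matrix at these sites, the data
satisfy
$$
\vy\sim {\cal N}(0,V),\qquad V:=K+\sigma^2I,\qquad K:=\tau^2R_\theta. \eqno(1.2)
$$
True values carry the index $0$.

Girard's CGEM-EV method has two steps. Each site receives a weight $w_i$, the
volume of the cell that it represents, and we put $L:=\sum_i w_i$. The first
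step is the bias-corrected empirical variance (EV)
$$
\hat\tau^2:=\frac1L\sum_{i=1}^n w_iy_i^2-\sigma^2. \eqno(1.3)
$$
The weights are equal on a grid; the Riemann-sum version was introduced and
simulated by Girard (2017). The second step fixes $\tau^2$ at $\hat\tau^2$. It
then adjusts $\theta$ so that the conditional mean, given $\vy$, of the Gibbs
energy ${\bf z}^TR_\theta^{-1}{\bf z}/n$ of the noise-free values equals
$\tau^2$. This is the equation
$$
S(\tau^2,\theta):=\vy^TV^{-1}KV^{-1}\vy-\tr(V^{-1}K)=0 . \eqno(1.4)
$$
For a root $\hat\theta$ we put $\hat c:=\hat\tau^2\hat\theta^{2\nu}$. When
$\sigma=0$ this is the GE-EV method of Girard (2016).

Girard (2020), cited below as [G], compares these estimates with maximum
likelihood (ML) for $d=1$, a grid of step $\delta$ and a known $\sigma>0$. He
lets $n\to\infty$ at a small fixed $\delta$, selects a consistent root, and then
lets $\delta\downarrow0$ in the ratios of asymptotic variances. By his
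Theorems~4.1 and~4.2, the ratio tends to a constant ${\rm ineff}(\nu)$ for
$\tau^2$ and $\theta$, and to $1$ for $c$. Such an iterated limit does not say
how large $n$ must be for a given $\delta$. The same paper conjectures that the
efficiency of $\hat c$ persists under infill asymptotics (its Remark~4.3), and
that the equation is locally well posed for every $\delta$ (its Remark~3.2). It
leaves open higher dimensions, irregular sites and unknown $\sigma$. We know of
no later theoretical result on CGEM-EV.

Much more is known about ML with noise. For the Ornstein--Uhlenbeck process,
Chen et al.\ (2000) treat a fixed interval, and Chang et al.\ (2017) treat
growing, densely sampled intervals. For Mat\'ern fields on a fixed domain, Tang
et al.\ (2021) prove a central limit theorem under an assumption on eigenvalues.
Castruccio (2026) proves the infill efficiency of ML for a large class of
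models, with explicit variances on grids. This covers the half of Girard's infill
conjecture that concerns ML. In the present article ML is only the benchmark,
and we derive what we need about it so that both methods are compared under the
same assumptions.

Our main result, Theorem~4.1, replaces the iterated limit of [G] by an
unrestricted joint limit. It holds for $d\le3$, for scattered sites, and for a
noise variance that may vanish or even diverge. No consistent root has to be
selected, since the root is unique in any compact search interval
(Theorem~3.1). Theorem~4.2 proves the infill conjecture for CGEM-EV, and
Theorem~4.3 treats unknown $\sigma$. Theorem~3.3 shows that the well-posedness
conjecture holds at high signal-to-noise ratio (SNR) and fails at low SNR.

Section~2 collects the matrix estimates, Section~3 deals with the roots of
(1.4), and Section~4 with efficiency. The proofs are in the Appendix.

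\section{Further notation and some properties of Mat\'ern covariance matrices}

The sites, the weights and $\sigma_0$ may depend on $n$, while $\tau_0$ and
$\theta_0$ are fixed. Unless otherwise stated, $d\le3$, limits are taken as
$n\to\infty$, and the following three assumptions are in force.

\begin{itemize}
\item[(A1)] The domain is $D_n=\ell_nD$, where $D$ is a bounded Borel set of
positive volume whose boundary has volume zero. Either $1\le\ell_n\to\infty$
(the {\it expanding case}) or $\ell_n\equiv1$ (the {\it infill case}).
\item[(A2)] $D_n$ is partitioned into Borel cells $Q_1,\dots,Q_n$ of volumes
$w_i>0$, and the mesh $h:=\max_i\sup_{x\in Q_i}|x-x_i|$ tends to $0$.
\item[(A3)] $\sigma_0^4\,\bar w\to0$, where $\bar w:=\max_iw_i$.
\end{itemize}
Thus $L$ is the volume of $D_n$. If $D$ is open, (A2) holds for the Voronoi cells
of any sites in $D_n$ whose fill distance tends to $0$. No separation between
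sites is required. Assumption (A3) holds whenever $\sigma_0$ is bounded, and it
implies $\sigma_0^2\bar w\to0$. When $\sigma$ is estimated, and only then, we add:
\begin{itemize}
\item[(A4)] $\sigma_0>0$ is fixed, and $h^d\,(n/L)^{1-2\nu/d}\to0$.
\end{itemize}
This convergence is automatic if $\nu\ge d/2$. It holds for every $\nu$ if
$h^d=O(L/n)$, as on a grid.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.
Inequalities between symmetric matrices refer to the Loewner order. Put
$W:={\rm diag}(w_i)$ and $f:=\tau_0^2g_{\theta_0}$. For even real functions
$\psi$ (integrable) and $q$ (bounded), define
$$
T(\psi):=\Big[\int\psi(\omega)e^{i\omega\cdot(x_j-x_k)}d\omega\Big]_{j,k},
\qquad B(q):=V_0^{-1/2}\,T(fq)\,V_0^{-1/2}.
$$
Both maps are linear and preserve order. The following objects appear throughout:
$$
r(\omega):=\frac m\nu\,\frac{\theta_0^2}{\theta_0^2+|\omega|^2},\qquad
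A:=B(1)=K_0V_0^{-1},\qquad H:=B(r),\qquad N:=\tr A^2 . \eqno(2.1)
$$
The matrix $A$ is the signal extraction matrix, and $N/2$ is the Fisher
information for $\log c$. If $\sigma_0=0$ then $N=n$. The function $r$ is the
derivative of the log spectral density with respect to $\log\tau^2$ at fixed $c$.

The first lemma is an upper bound that holds for any sites and any noise level.
Its proof uses a cut-off function, a device familiar from the theory of
equivalent Gaussian measures (Ibragimov and Rozanov 1978; see also Wang and Loh
2011). What we need here is the sharp constant.

\head{Lemma 2.1.} {\it Suppose $h\le1$. There are numbers $\Lambda$, depending
only on $D_n,\nu,\theta_0$, with $\Lambda=O(L)$, and $\Lambda\sim L$ in the
expanding case, such that for every bounded even $q\in L^2(\R^d)$
$$
\|B(q)\|_F^2\le\tr B(q^2)\le\frac{\Lambda}{(2\pi)^d}\int q^2 .
$$}

The second lemma is a Riemann-sum version of the classical trace formula for
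products of Toeplitz forms (Grenander and Szeg\H o 1958).

\head{Lemma 2.2.} {\it Assume {\rm(A1)} and {\rm(A2)} in the expanding case,
with any $d$. For $j=1,\dots,k$, let $\psi_{j,n}$ be even real functions that
converge to $\psi_j$ in $L^1(\R^d)$, together with their derivatives up to order
$d+1$. Then $\|W^{1/2}T(\psi_{j,n})W^{1/2}\|=O(1)$, and
$$
\frac1L\tr\prod_{j=1}^k WT(\psi_{j,n})\to(2\pi)^{d(k-1)}\int\psi_1\cdots\psi_k .
$$}

Put $\gamma:=d/(2m)\in(0,1)$ and $\kappa:=(2\pi)^dC_{\nu,d}\,c_0$, and let
$\varpi_d$ be the volume of the unit ball. The two lemmas lead to:

\head{Corollary 2.3.} {\it 1) $N/L\to\infty$, $\|H\|\le m/\nu$ and
$\tr H^2=O(L)$. In the expanding case, $\tr H^2\sim L(2\pi)^{-d}\int r^2$.

\noindent 2) If $k_n/L\to\infty$, then
$\sup\{\tr(PH):0\le P\le I,\ \tr P^2\le k_n\}=o(\sqrt{k_nL})$.

\noindent 3) Under {\rm(A4)}, $\tr A=o(\sqrt{nN})$.

\noindent 4) Suppose that $\sigma_0>0$, that the $w_i$ are equal, and that
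$h^{2m}n/(\sigma_0^2L)\to0$. Then
$$
N\sim\frac{\varpi_d\,\Gamma(1+\gamma)\Gamma(2-\gamma)}{(2\pi)^d}\,
L\Big(\frac{\kappa\,n}{\sigma_0^2L}\Big)^{\gamma}. \eqno(2.2)
$$}

On a grid of step $\delta$, the last condition of Part~4 reads
$\delta^{2\nu}/\sigma_0^2\to0$.

\section{Consistency}

Let $\cC$ and $\Theta$ be arbitrary compact subintervals of $(0,\infty)$ that
contain $c_0$ and $\theta_0$, respectively, in their interiors. The noise
variance is known until Theorem~4.3.

\head{Theorem 3.1.} {\it 1) With probability tending to $1$, $\hat\tau^2>0$ and
$S(\hat\tau^2,\cdot)$ has exactly one root $\hat\theta$ such that
$\hat\tau^2\hat\theta^{2\nu}\in\cC$. At this root, $S$ passes from positive to
negative values. Moreover $\hat c\to c_0$ in probability.

\noindent 2) In the expanding case, $\hat\theta\to\theta_0$ in probability, and
with probability tending to $1$ it is the only root in $\Theta$.}

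\bigskip
In Theorems 4.1 and 4.2, $\hat\theta$ denotes this root.

\head{Remark 3.2.} Some restriction of the search is necessary. In particular,
the rule of taking the smallest root, mentioned in [G], must not be applied on
all of $(0,\infty)$. Take equal weights and $\sigma_0>0$ in the expanding case,
and let $\bar y$ be the sample mean. As $\theta\downarrow0$, all entries of
$R_\theta$ tend to $1$, so that
$$
S(\hat\tau^2,\theta)\to\frac{n\hat\tau^2}{\sigma_0^2+n\hat\tau^2}
\Big(\frac{n\bar y^2}{\sigma_0^2+n\hat\tau^2}-1\Big).
$$
By Lemma~2.2, ${\rm Var}\,\bar y\le\|W^{1/2}V_0W^{1/2}\|/L\to0$. Hence this limit
is negative with probability tending to $1$. By Theorem~3.1, $S$ is positive at
any fixed $\theta<\theta_0$ with probability tending to $1$. The smallest
positive root therefore tends to $0$ in probability.

\bigskip
For the rest of this section we return to the framework of [G]: $d=1$,
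$x_j=j\delta$ with $\delta$ {\it fixed}, equal weights, and a fixed SNR
$b:=\tau_0^2/\sigma_0^2$. Let $\rho$ be the Mat\'ern correlation function for
$\theta=1$. Put $\alpha:=\delta\theta_0$, $\beta:=1/b$, and
$$
G_\alpha(\lambda):=\sum_{k\in\mathbb Z}\rho(\alpha|k|)e^{ik\lambda}>0,\qquad
\Psi(\alpha,\beta):=\int_{-\pi}^{\pi}
\frac{G_\alpha}{(G_\alpha+\beta)^2}\;\alpha\,\partial_\alpha G_\alpha\,d\lambda .
\eqno(3.1)
$$
In the notation of [G], $\Psi=\theta_0\int a_0^2h_0$. By Theorem~3.1 there,
$n^{-1}\partial_\theta S$ at the true parameter converges in probability to
$-\Psi/(2\pi\theta_0)$. The conjecture in Remark~3.2 of [G] is that $\Psi$ never
vanishes.

\head{Theorem 3.3.} {\it Let $\nu>0$.

\noindent 1) $\Psi(\alpha,\beta)>0$ whenever
$0\le\beta\le\min_\lambda G_\alpha(\lambda)$. In particular, without noise
$\Psi>0$ for every $\delta$.

\noindent 2) There is a finite $b^*(\nu)$ such that $\Psi(\alpha,1/b)>0$ for all
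$\alpha>0$ and all $b>b^*(\nu)$.

\noindent 3) For every $b<1$ there is an $\alpha>0$ with $\Psi(\alpha,1/b)=0$.
For the corresponding $\delta$, no sequence of roots of the CGEM-EV equation,
defined with probability tending to $1$, is $\sqrt n$-consistent.

\noindent 4) Let $\nu=1/2$. If $b\ge1$, then $\Psi(\alpha,1/b)>0$ for all
$\alpha$. If $b<1$, then $\Psi(\cdot,1/b)$ has exactly one zero, given by
$$
1-e^{-2\alpha}=\frac{2b}{1+b-b^2+\sqrt{2-b^2}} . \eqno(3.2)
$$}

In [G], the smallness of $\delta$ enters Theorem~3.3 and the first parts of
Theorems~4.1 and~4.2 only through $\Psi\neq0$. Those results thus hold for
{\it every} $\delta$ once $b>b^*(\nu)$, whereas a restriction on $\delta$ is
unavoidable when $b<1$. The bad step need not be large: for $\nu=b=1/2$ it is
$\delta\approx0.25/\theta_0$.

\section{Inefficiencies of CGEM-EV to ML for the variance, range and
microergodic parameters}

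The ML estimate is any maximizer of the likelihood over
$(c,\theta)\in\cC\times\Theta$. As in [G], an inefficiency is a ratio of the
variances of two limit laws. Put
$$
J(a):=\int_{\R^d}\frac{d\omega}{(1+|\omega|^2)^a}
=\frac{\pi^{d/2}\Gamma(a-d/2)}{\Gamma(a)},
$$
$$
{\rm v}_{\rm EV}:=2\Big(\frac{2\pi}{\theta_0}\Big)^{d}\frac{J(2m)}{J(m)^2},
\qquad
{\rm v}_{\rm ML}:=2\Big(\frac{2\pi}{\theta_0}\Big)^{d}\frac{\nu^2}{m^2J(2)} .
$$

\head{Theorem 4.1.} {\it Let $d\le3$ and $\nu>0$, and assume {\rm(A1)--(A3)} in
the expanding case.

\noindent 1) The CGEM-EV estimates satisfy
$$
\Big(\sqrt N\log\frac{\hat c}{c_0},\ \sqrt L\log\frac{\hat\tau^2}{\tau_0^2}\Big)
\toD{\cal N}\big(0,{\rm diag}(2,{\rm v}_{\rm EV})\big),\qquad
2\nu\log\frac{\hat\theta}{\theta_0}=-\log\frac{\hat\tau^2}{\tau_0^2}+o_P(L^{-1/2}).
$$
2) The ML estimates satisfy the same relations with ${\rm v}_{\rm ML}$ in place
of ${\rm v}_{\rm EV}$. Moreover $\hat c-\hat c_{\rm ML}=o_P(N^{-1/2})$.

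\noindent 3) The inefficiency of CGEM-EV to ML is thus $1$ for $c_0$. For both
$\tau_0^2$ and $\theta_0$ it is
$$
{\rm ineff}_d(\nu)=\Gamma\Big(2-\frac d2\Big)\,
\frac{\Gamma(2\nu+d/2)}{\Gamma(2\nu+d)}
\left(\frac{\Gamma(\nu+1+d/2)}{\Gamma(\nu+1)}\right)^{2}. \eqno(4.1)
$$}

For $d=1$, (4.1) is Girard's constant ${\rm ineff}(\nu)$. On his grid, the
theorem asks only that $\delta\to0$ and $n\delta\to\infty$. His iterated limit
corresponds to sequences along which $n$ grows sufficiently fast. For $d=2$,
(4.1) equals $(\nu+1)^2/(2\nu+1)$. Some values follow.
\begin{center}
\begin{tabular}{c|cccc}
 & $\nu=1/2$ & $\nu=1$ & $\nu=3/2$ & $\nu=5/2$\\ \hline
$d=1$ & 1 & 1.04 & 1.11 & 1.26\\
$d=2$ & 1.125 & 1.33 & 1.56 & 2.04\\
$d=3$ & 2 & 2.71 & 3.5 & 5.28
\end{tabular}
\end{center}
The constant does not depend on the noise level, the shape of the domain or the
arrangement of the sites. On a grid, (A3) cannot be weakened, because the noise
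adds exactly $(4\sigma_0^2\tau_0^2+2\sigma_0^4)\delta^d$ to
$L\,{\rm Var}\,\hat\tau^2$.

On a fixed domain, neither $\hat\tau^2$ nor $\hat\theta$ is consistent. Their
errors nevertheless cancel in $\hat c$.

\head{Theorem 4.2.} {\it Let $d\le3$ and $\nu>0$, and assume {\rm(A1)--(A3)} in
the infill case. Put $\tau_\infty^2:=L^{-1}\int_DZ(x)^2dx$.

\noindent 1) In probability, $\hat\tau^2\to\tau_\infty^2$ and
$\hat\theta\to(c_0/\tau_\infty^2)^{1/(2\nu)}$.

\noindent 2) $\hat c-\hat c_{\rm ML}=o_P(N^{-1/2})$, and
$\sqrt N(\hat c-c_0)\toD{\cal N}(0,2c_0^2)$, asymptotically independently of
$\hat\tau^2$.}

\bigskip
For the grid of step $1/n$ on $[0,1]$ with $\sigma_0=1$, (2.2) gives
$$
\frac{2c_0^2}{N}\sim
\frac{2\pi c_0^2\,(2\pi C_{\nu,1}c_0)^{-\gamma}}{\Gamma(1+\gamma)\Gamma(2-\gamma)}
\;n^{-\gamma},\qquad\gamma=\frac1{2\nu+1}.
$$
This is the variance conjectured in Remark~4.3 of [G].

Suppose now that $\sigma$ is unknown. Section~5 of [G] proposes to add the
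likelihood equation for $\sigma^2$ at fixed SNR and range, which is
$$
\vy^TV^{-1}\vy=n . \eqno(4.2)
$$
We regard (1.3), (1.4) and (4.2) as a system in $(\tau^2,\theta,\sigma^2)$. For
ML, $\sigma^2$ now ranges over a compact subinterval of $(0,\infty)$ with
$\sigma_0^2$ in its interior.

\head{Theorem 4.3.} {\it Let $d\le3$ and assume {\rm(A1)--(A4)}. The system has a
sequence of solutions, defined with probability tending to $1$, for which
$\log\hat\tau^2$, $\log\hat\theta$ and $\log\hat\sigma^2$ are bounded in
probability. For every such sequence, all conclusions of Theorem~4.1 (expanding
case) or Theorem~4.2 (infill case) hold unchanged. In addition,
$\sqrt n(\hat\sigma^2-\sigma_0^2)\toD{\cal N}(0,2\sigma_0^4)$ and
$\hat\sigma^2-\hat\sigma^2_{\rm ML}=o_P(n^{-1/2})$.}

\bigskip
The last result shows that the restriction on the dimension in Theorem~4.1 is
necessary.

\head{Theorem 4.4.} {\it Let $d\ge4$ and assume {\rm(A1)--(A3)} in the expanding
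case, with $\sigma$ known. Then $\sqrt L\log(\hat\tau^2/\tau_0^2)\toD
{\cal N}(0,{\rm v}_{\rm EV})$, whereas the Cram\'er--Rao bound for $\log\tau^2$,
with $\theta$ unknown, is $o(1/L)$.}

\section{Discussion}

The results have a common explanation. Equation (1.4) draws on about $N$ degrees
of freedom, mostly at high frequencies, and these determine $c$. Once $c$ is
known, the variance is determined by a number of low frequencies of order
$L\ll N$, and these are hardly affected by the noise or by the sampling. The
empirical variance weights them by $g_{\theta_0}$, while ML weights them by $r$.
Indeed $\int g_{\theta_0}r=1$ and
${\rm ineff}_d(\nu)=\int g_{\theta_0}^2\int r^2$. By the Cauchy--Schwarz
inequality, full efficiency for the range occurs only when $d=1$ and $\nu=1/2$.
The loss is moderate for rough planar fields and substantial in dimension three.

We have assumed isotropy, a known $\nu$ and exact traces in (1.4). It would be
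useful to cover the randomized traces of Girard (2017) as well. In Theorem~3.3,
the smallest admissible $b^*(\nu)$ lies in $[1,\infty)$, but we have determined
it only for $\nu=1/2$.

\bigskip\bigskip
\noindent{\bf REFERENCES}

{\small

\refitem Castruccio, S., 2026. Efficient estimation for Gaussian fields under
infill asymptotics: a unified theory. arXiv:2612.19977.

\refitem Chang, C.-H., Huang, H.-C., Ing, C.-K., 2017. Mixed domain asymptotics
for a stochastic process model with time trend and measurement error. Bernoulli
23, 159--190.

\refitem Chen, H.-S., Simpson, D.G., Ying, Z., 2000. Infill asymptotics for a
stochastic process model with measurement error. Statistica Sinica 10, 141--156.

\refitem Girard, D.A., 2016. Asymptotic near-efficiency of the ``Gibbs-energy and
empirical-variance'' estimating functions for fitting Mat\'ern models -- I:
Densely sampled processes. Statistics \& Probability Letters 110, 191--197.

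\refitem Girard, D.A., 2017. Efficiently estimating some common geostatistical
models by `energy-variance matching' or its randomized `conditional-mean'
versions. Spatial Statistics 21, 1--26.

\refitem Girard, D.A., 2020 [G]. Asymptotic near-efficiency of the ``Gibbs-energy
(GE) and empirical-variance'' estimating functions for fitting Mat\'ern models --
II: Accounting for measurement errors via ``conditional GE mean''. Statistics \&
Probability Letters 162. We use the numbering of arXiv:0909.1046, version~3.

\refitem Grenander, U., Szeg\H o, G., 1958. Toeplitz Forms and Their
Applications. University of California Press.

\refitem Grosswald, E., 1976. The Student $t$-distribution of any degree of
freedom is infinitely divisible. Z.~Wahrscheinlichkeitstheorie verw.\ Gebiete 36,
103--109.

\refitem Ibragimov, I.A., Rozanov, Y.A., 1978. Gaussian Random Processes.
Springer.

\refitem Ismail, M.E.H., 1977. Bessel functions and the infinite divisibility of
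the Student $t$-distribution. Annals of Probability 5, 582--585.

\refitem Tang, W., Zhang, L., Banerjee, S., 2021. On identifiability and
consistency of the nugget in Gaussian spatial process models. J.~Royal
Statistical Society B 83, 1044--1070.

\refitem Wang, D., Loh, W.-L., 2011. On fixed-domain asymptotics and covariance
tapering in Gaussian random field models. Electronic Journal of Statistics 5,
238--269.

}

\bigskip\bigskip
\noindent{\large\bf APPENDIX}

\bigskip
The letter $C$ denotes positive constants independent of $n$. Put
$\zeta:=V_0^{-1/2}\vy\sim{\cal N}(0,I)$ and, for a symmetric matrix $M$, put
${\cal Q}(M):=\zeta^TM\zeta-\tr M$. We use two standard facts.
\begin{itemize}
\item For $k\ge2$, the $k$-th cumulant of ${\cal Q}(M)$ is
$2^{k-1}(k-1)!\tr M^k$. Hence, if $\|M_j\|\to0$ and the traces $\tr M_jM_k$
converge, the ${\cal Q}(M_j)$ are jointly asymptotically normal with covariances
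$2\lim\tr M_jM_k$.
\item If $-Y\le X\le Y$, then $\|X\|\le\|Y\|$, $\|X\|_F\le\|Y\|_F$, and
$|\tr PX|\le\tr PY$ for $P\ge0$. The second inequality follows from
$\tr(Y-X)(Y+X)\ge0$.
\end{itemize}

\head{Proof of Lemma 2.1.} Define $U:\mathbb C^n\to L^2(\R^d)$ by
$$
(Ua)(\omega):=f(\omega)^{1/2}\sum_j(V_0^{-1/2}a)_j\,e^{-i\omega\cdot x_j}.
$$
Viewing $q$ as a multiplication operator, we have $B(q)=U^*qU$. Since
$U^*U=A\le I$, the map $U$ is a contraction. Hence
$B(q)^2=U^*qUU^*qU\le B(q^2)$. Also $\tr B(q^2)$ is the squared
Hilbert--Schmidt norm $\|qU\|_{HS}^2$.

Fix a smooth probability density $\varphi$ supported in the unit ball. Put
$E:=\{x:{\rm dist}(x,D_n)\le2\sqrt{\ell_n}\}$ and
$\chi:=1_E*\ell_n^{-d/2}\varphi(\cdot/\sqrt{\ell_n})$. Then $\chi(x_j)=1$ for all
$j$. With $\hat\chi(\xi)=\int\chi(x)e^{-i\xi\cdot x}dx$, Fourier inversion gives
$$
(2\pi)^{-d}\int\hat\chi(\xi)e^{-i(\omega-\xi)\cdot x_j}d\xi=e^{-i\omega\cdot x_j}.
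$$
So $U={\cal T}U$, where ${\cal T}$ is the integral operator with kernel
$(2\pi)^{-d}\hat\chi(\omega-\omega')\{f(\omega)/f(\omega')\}^{1/2}$. By the
triangle inequality, $f(\omega)/f(\omega')\le(1+|\omega-\omega'|/\theta_0)^{2m}$.
Therefore
$$
\|qU\|_{HS}^2\le\|q{\cal T}\|_{HS}^2\le
(2\pi)^{-2d}\int q^2\int|\hat\chi(\xi)|^2(1+|\xi|/\theta_0)^{2m}d\xi .
$$
Now $\hat\chi(\xi)=\hat1_E(\xi)\hat\varphi(\sqrt{\ell_n}\,\xi)$. By Plancherel's
formula, the claimed bound holds with
$$
\Lambda:={\rm vol}(E)\,\sup_\xi|\hat\varphi(\xi)|^2
\Big(1+\frac{|\xi|}{\theta_0\sqrt{\ell_n}}\Big)^{2m}.
$$
The function $\hat\varphi$ decays rapidly and $|\hat\varphi|\le1=\hat\varphi(0)$.
So the supremum is bounded, and it tends to $1$ if $\ell_n\to\infty$. Finally
${\rm vol}(E)=\ell_n^d\,{\rm vol}\{x:{\rm dist}(x,D)\le2/\sqrt{\ell_n}\}$. This is
$O(L)$, and by (A1) it is equivalent to $L$ if $\ell_n\to\infty$. \hfill$\Box$

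\head{Proof of Lemma 2.2.} Let
$F_{j,n}(x):=\int\psi_{j,n}(\omega)e^{i\omega\cdot x}d\omega$. These functions
converge uniformly to the continuous function $F_j$ associated with $\psi_j$.
Integration by parts gives $|F_{j,n}(x)|\le C(1+|x|)^{-d-1}$. By (A2), the
absolute row sums of $T(\psi_{j,n})W$ are then bounded. This bounds its spectral
radius, which is $\|W^{1/2}T(\psi_{j,n})W^{1/2}\|$.

Write $[z]:=x_i$ for $z\in Q_i$. With $z_{k+1}:=z_1$, the trace equals
$$
\int_{D_n^k}\prod_{j=1}^kF_{j,n}([z_j]-[z_{j+1}])\,dz .
$$
Substitute $z_1=\ell_nx$ with $x\in D$, and $v_j=z_j-z_{j+1}$ for $j<k$. If $x$
is interior to $D$ and the $v_j$ are fixed, then $z_2,\dots,z_k$ eventually lie
in $D_n$. The integrand then tends to
$F_1(v_1)\cdots F_{k-1}(v_{k-1})F_k(-\sum v_j)$, and it is dominated by
$C\prod_{j<k}(1+|v_j|)^{-d-1}$. Hence the trace divided by $L$ tends to
$(F_1*\cdots*F_k)(0)$, which is the stated limit. \hfill$\Box$

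\head{Proof of Corollary 2.3.} {\it The matrix $H$.} We have
$0\le H\le(m/\nu)A$. Since $d\le3$, $r$ belongs to $L^2$, and Lemma~2.1 gives the
upper bounds on $\tr H^2$.

For the lower bound in the expanding case, take an even $q\in C_c^\infty$ and put
$M_q:=V_0^{1/2}WT(q/f)WV_0^{1/2}$. We claim that, in any dimension,
$$
\frac{\tr M_qA}{L}\to(2\pi)^d\!\int q,\qquad
\frac{\tr M_qH}{L}\to(2\pi)^d\!\int qr,\qquad
\frac{\tr M_q^2}{L}\to(2\pi)^{3d}\!\int q^2 . \eqno({\rm A}.1)
$$
The first two limits follow from Lemma~2.2, because
$\tr M_qB(q')=\tr WT(q/f)WT(fq')$. For the third, put
$Y_1:=W^{1/2}T(q/f)W^{1/2}$ and $Y_2:=W^{1/2}K_0W^{1/2}$. Then
$$
\tr M_q^2=\tr\{Y_1(Y_2+\sigma_0^2W)\}^2
=\tr(Y_1Y_2)^2+O(\sigma_0^2\bar w\tr Y_1^2),
$$
and Lemma~2.2 applies again. By (A.1) and the Cauchy--Schwarz inequality,
$$
\liminf\frac{\tr H^2}{L}\ge(2\pi)^{-d}\,\frac{(\int qr)^2}{\int q^2}.
$$
It remains to let $q\to r$ in $L^2$.

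\smallskip
{\it Part 2.} Write $r=r_1+r_2$ with $r_1:=r\,1_{\{|\omega|\le R\}}$. Lemma~2.1,
applied to $\sqrt{r_1}$ and to $r_2$, gives
$$
\tr PH\le\tr B(r_1)+\|P\|_F\|B(r_2)\|_F
\le CL\int r_1+C\Big(k_nL\int r_2^2\Big)^{1/2}.
$$
Divide by $\sqrt{k_nL}$, let $n\to\infty$, and then let $R\to\infty$.

\smallskip
{\it A lower bound for $N$.} Take any sequence $\Omega\to\infty$ with
$h\Omega\to0$. Fix $\varepsilon>0$ and a smooth even $\eta:\R^d\to[0,1]$ that
vanishes near $0$ and equals $1$ for $|\xi|\ge\varepsilon$. Put
$$
K_\eta:=T\big(f\,\eta(\cdot/\Omega)\big)\le K_0,\qquad
X:=\kappa^{-1}\Omega^{2m}\,W^{1/2}K_\eta W^{1/2}\ge0 .
$$
The dilated sites $\Omega x_i$ and cells $\Omega Q_i$ satisfy the assumptions of
Lemma~2.2, with total volume $L\Omega^d$. For this dilated design, $X$ is the
matrix $W^{1/2}T(\psi_n)W^{1/2}$ associated with
$\psi_n(\xi):=(2\pi)^{-d}\eta(\xi)(\theta_0^2/\Omega^2+|\xi|^2)^{-m}$. Hence
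$\|X\|=O(1)$, and
$$
\frac{\tr\phi(X)}{L\Omega^d}\to(2\pi)^{-d}\int\phi\big(\eta(\xi)|\xi|^{-2m}\big)\,d\xi
\eqno({\rm A}.2)
$$
for $\phi(x)=x^k$, $k\ge1$. Approximating $\phi(x)/x$ uniformly by polynomials on
a compact interval extends (A.2) to all $\phi$ for which $\phi(x)/x$ is
continuous on $[0,\infty)$.

Suppose also that $\sigma_0^2\bar w\,\Omega^{2m}\le\kappa$. The ordered
eigenvalues then satisfy
$$
\lambda_j(K_0)\ge\lambda_j(K_\eta)\ge
\frac{\kappa\,\lambda_j(X)}{\bar w\,\Omega^{2m}}\ge\sigma_0^2\lambda_j(X).
$$
So $\lambda_j(A)\ge\lambda_j(X)/(1+\lambda_j(X))$, and (A.2) gives
$$
N\ge C^{-1}L\Omega^d\quad\hbox{for large }n. \eqno({\rm A}.3)
$$
Since $h\to0$ and $\sigma_0^2\bar w\to0$, a sufficiently slowly diverging
$\Omega$ meets all the conditions. Hence $N/L\to\infty$, which completes Part~1.
In particular $n/L\to\infty$, because $N\le n$.

\smallskip
{\it Part 3.} Since $\bar w\le\varpi_dh^d$, we may take for $\Omega$ in (A.3) a
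small multiple of $h^{-\gamma}$. This gives $N\ge C^{-1}Lh^{-d\gamma}$. Next,
split $f$ at $|\omega|=R:=(n/L)^{1/(2m)}$. Use Lemma~2.1 for the low frequencies
and $V_0\ge\sigma_0^2I$ for the high ones. Then
$$
\tr A\le CLR^d+n\sigma_0^{-2}\int_{|\omega|>R}f\le CL(n/L)^\gamma .
$$
Thus $(\tr A)^2/(nN)\le C\{h^d(n/L)^{1-2\nu/d}\}^\gamma\to0$.

\smallskip
{\it Part 4.} Take $\Omega^{2m}:=\kappa n/(\sigma_0^2L)$. Then $\Omega\to\infty$,
$h\Omega\to0$ and $X=K_\eta/\sigma_0^2$. For $z>0$ put
$\Phi_n(z):=\tr K_0(K_0+z\sigma_0^2I)^{-1}$. Since $K_\eta\le K_0$,
$$
0\le\Phi_n(z)-\tr X(X+zI)^{-1}\le\tr(K_0-K_\eta)(K_0+z\sigma_0^2I)^{-1}
\le C\varepsilon^dL\Omega^d .
$$
The last step is Lemma~2.1 with noise variance $z\sigma_0^2$. Applying (A.2) and
letting $\varepsilon\to0$, we find
$$
\frac{\Phi_n(z)}{L\Omega^d}\to\frac1{(2\pi)^d}\int\frac{d\xi}{1+z|\xi|^{2m}}
=\frac{\varpi_d\,\Gamma(1+\gamma)\Gamma(1-\gamma)}{(2\pi)^d}\,z^{-\gamma}.
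$$
The $\Phi_n$ are convex, so the derivatives converge too. Since
$N=\Phi_n(1)+\Phi_n'(1)$, (2.2) follows. \hfill$\Box$

\bigskip
The theorems rest on one expansion of the likelihood. We use the coordinates
$p=(u,t,s)$ defined by
$$
c=c_0e^u,\qquad\theta=\theta_0e^{-t/(2\nu)},\qquad\sigma^2=\sigma_0^2e^s,
\qquad\hbox{so that}\quad\tau^2=\tau_0^2e^{u+t}.
$$
When $\sigma$ is known, $s=0$ and every statement about $s$ is dropped. When it
is unknown, (A4) is assumed. Let $\cL(p)$ be twice the log-likelihood. Then
$\partial_u\cL=S$ and $\partial_u\cL+\partial_s\cL=\vy^TV^{-1}\vy-n$. Put
$$
(n_u,n_t,n_s):=(N,L,n),\qquad(H_u,H_t,H_s):=(A,H,I-A),\qquad
|p|_n:=\sum_j\sqrt{n_j}\,|p_j| .
$$
We have $\partial_j\cL(0)={\cal Q}(H_j)=O_P(\sqrt{n_j})$. Corollary~2.3 gives
$$
\tr H_jH_k=o(\sqrt{n_jn_k})\quad(j\ne k),\qquad\tr H_s^2\sim n . \eqno({\rm A}.4)
$$

\head{Lemma A.1.} {\it The following hold uniformly for $p$ in any fixed compact
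box containing $0$.

\noindent 1) $\partial_u\cL(p)={\cal Q}(A)+(e^{-u}-1)N(p)+o_P(\sqrt N)\,|p|_n$,
where $C^{-1}N\le N(p)\le CN$ and $N(p)=N+O(\sqrt N)\,|p|_n$.

\noindent 2) $\partial_s\cL(p)={\cal Q}(I-A)+(e^{-s}-1)n+o_P(\sqrt n)\,|p|_n$.

\noindent 3) $\partial_j\partial_k\cL(p)=-\tr H_jH_k+
O_P\big(\sqrt{\max(n_j,n_k)}\big)(1+|p|_n)$.

\noindent 4) $\cL(p)-\cL(0)\le-C^{-1}|p|_n^2+O_P(1)(1+|p|_n)$.}

\head{Proof.} Put
$q_t(\omega):=\{(\theta_0^2+|\omega|^2)/(\theta^2+|\omega|^2)\}^m$. The whitened
versions of $K$ and $V$ are
$$
\tK:=V_0^{-1/2}KV_0^{-1/2}=e^uB(q_t),\qquad
\tV:=V_0^{-1/2}VV_0^{-1/2}=\tK+e^s(I-A).
$$
Up to a constant, $\cL=\bar\cL+\cL^\circ$, where
$\bar\cL:=-\log\det\tV-\tr\tV^{-1}$ is deterministic and
$\cL^\circ:=-{\cal Q}(\tV^{-1})$.

\smallskip
{\it Bounds on derivatives.} We have
$\partial_tq_t=q_t\,(m/\nu)\,\theta^2/(\theta^2+|\omega|^2)$. On the box, this
gives
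$$
C^{-1}\le q_t\le C,\qquad\partial_tq_t\ge C^{-1}r,\qquad
|\partial_t^kq_t|\le C_k\,r\quad(k\ge1).
$$
Hence $C^{-1}A\le\tK\le CA$ and $C^{-1}I\le\tV\le CI$. Any fixed derivative of
$\tK$ or $\tV$ lies between $\pm CI$. It lies between $\pm CA$ if it involves
$\partial_u$, and between $\pm CH$ if it involves $\partial_t$. Leibniz' rule
then yields:
\begin{itemize}
\item[(D)] every derivative of $\tK$, $\tV$ or $\tV^{-1}$ has bounded operator
norm, and has Frobenius norm $O(\sqrt{n_j})$ if it involves $\partial_j$.
\end{itemize}
Integrating along the segment $[0,p]$, we see that each of these three matrices,
and each of their derivatives, differs from its value at $0$ by $O(|p|_n)$ in
Frobenius norm.

By (D), every derivative of $\cL^\circ$ that involves $\partial_j$ has mean $0$
and variance $O(n_j)$. In dimension at most $3$, Sobolev's inequality bounds the
supremum of a function on a box by the $L^2$ norms of its derivatives of order at
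most $2$. Therefore
$$
\sup_p|\partial_j\cL^\circ|=O_P(\sqrt{n_j}),\qquad
\sup_p|\partial_j\partial_k\cL^\circ|=O_P\big(\sqrt{\min(n_j,n_k)}\big).
\eqno({\rm A}.5)
$$
In particular, $\cL^\circ$ and each $\partial_j\cL^\circ$ differ from their
values at $0$ by $O_P(1)|p|_n$. It remains to study $\bar\cL$.

\smallskip
{\it Parts 1 and 2.} Put $P_j:=-\partial_j(\tV^{-1})=\tV^{-1}(\partial_j\tV)\tV^{-1}\ge0$.
Then
$$
\partial_j\bar\cL=\tr P_j(I-\tV),\qquad
I-\tV=(e^{-u}-1)\tK+B(1-q_t)+(e^{-s}-1)(\tV-\tK). \eqno({\rm A}.6)
$$
Take $j=u$ and define $N(p):=\tr P_u\tK=\|\tV^{-1/2}\tK\tV^{-1/2}\|_F^2$. This
lies between $C^{-1}N$ and $CN$. It also equals $\tr(\tV^{-1}\tK)^2$, and
$\|\tV^{-1}\tK-A\|_F=O(|p|_n)$. Hence $N(p)=N+O(\sqrt N)|p|_n$. By (D) and
Parts~2 and~3 of Corollary~2.3,
$$
|\tr P_uB(1-q_t)|\le C|t|\tr P_uH=|t|\,o(\sqrt{NL}),\qquad
0\le\tr P_u(\tV-\tK)\le C\tr A=o(\sqrt{nN}).
$$
This proves Part~1. For $j=s$, the same bounds give
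$\tr P_s\tK=o(\sqrt{nN})$ and $\tr P_sB(1-q_t)=|t|\,o(\sqrt{nL})$. Moreover
$\tr P_s(\tV-\tK)=\tr(I-\tV^{-1}\tK)^2=n+O(\tr A)=n+o(n)$. This proves Part~2.

\smallskip
{\it Part 3.} By (A.6),
$\partial_j\partial_k\bar\cL=-\tr P_j\partial_k\tV+\tr(\partial_kP_j)(I-\tV)$. At
$p=0$ this is $-\tr H_jH_k$. By (D) and the remark following it, the difference
from this value is $O(\sqrt{\max(n_j,n_k)})|p|_n$. Now add (A.5).

\smallskip
{\it Part 4.} The eigenvalues $\mu_i$ of $\tV$ lie in $[C^{-1},C]$. Hence
$$
\bar\cL(p)-\bar\cL(0)=-\sum_i(\log\mu_i+\mu_i^{-1}-1)\le-C^{-1}\|\tV-I\|_F^2 .
$$
Write $\tV-I=(e^u-1)A+e^uB(q_t-1)+(e^s-1)(I-A)$. Up to its sign, the $j$-th term
lies between $C^{-1}|p_j|H_j$ and $C|p_j|H_j$. In the expanding case each
$\tr H_j^2$ is of exact order $n_j$, and the cross terms are negligible by (A.4).
So $\|\tV-I\|_F\ge C^{-1}|p|_n$ for large $n$. In the infill case, $\sqrt L|t|$
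and the Frobenius norm of the middle term are bounded. The same argument, applied
to the other two terms, gives $\|\tV-I\|_F\ge C^{-1}|p|_n-C$. In both cases
Part~4 follows from (A.5). \hfill$\Box$

\bigskip
We also need the behavior of the empirical variance. Let $\hat\tau_*^2$ be (1.3)
computed with the true $\sigma_0$, and put $\hat v:=\log(\hat\tau_*^2/\tau_0^2)$.

\head{Lemma A.2.} {\it In the expanding case,
$({\cal Q}(A)/\sqrt N,\sqrt L\,\hat v)\toD{\cal N}(0,{\rm diag}(2,{\rm v}_{\rm EV}))$.
In the infill case, $\hat\tau_*^2\to\tau_\infty^2>0$ in probability, and
${\cal Q}(A)/\sqrt N\toD{\cal N}(0,2)$ asymptotically independently of
$\hat\tau_*^2$. In both cases $\hat v$ is defined with probability tending to
$1$, and $\sqrt L\,\hat v=O_P(1)$.}

\head{Proof.} We have $L(\hat\tau_*^2-\tau_0^2)={\cal Q}(F)$ with
$F:=V_0^{1/2}WV_0^{1/2}$. Moreover $\|A\|/\sqrt N\to0$, and
$$
\tr AF=\tr K_0W=L\tau_0^2=o(\sqrt{NL}),\qquad
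\tr F^2=\tr(WK_0)^2+(2\sigma_0^2\tau_0^2+\sigma_0^4)\sum_iw_i^2 .
$$
The last term is $o(L)$ by (A3). In the expanding case, Lemma~2.2 gives
$\|F\|=\|W^{1/2}V_0W^{1/2}\|=O(1)$ and
$2\tr F^2/L\to2(2\pi)^d\int f^2=\tau_0^4{\rm v}_{\rm EV}$. The first claim follows
by the delta method. The limit law of $\hat v$ alone does not use $d\le3$.

In the infill case, $\hat\tau_*^2-L^{-1}\sum w_iZ(x_i)^2$ is centered, with
variance $L^{-2}(4\sigma_0^2\tau_0^2+2\sigma_0^4)\sum w_i^2\to0$. By mean-square
continuity, $L^{-1}\sum w_iZ(x_i)^2\to\tau_\infty^2$ in mean. The limit is almost
surely positive by Fubini's theorem.

For the independence, note that $\|F\|_F=O(1)$. The covariance of
${\cal Q}(A)/\sqrt N$ and ${\cal Q}(F)$ is $2\tr AF/\sqrt N\to0$. A mixed cumulant
of order at least $3$ is a linear combination of traces of products of the
matrices $A/\sqrt N$ and $F$. Each product has a factor $A/\sqrt N$, whose operator
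norm tends to $0$, and at least two other factors, all bounded in Frobenius norm.
So these cumulants tend to $0$ too. All moments of $\hat\tau_*^2$ are bounded, and
hence converge to those of $\tau_\infty^2$. By Jensen's inequality,
$\tau_\infty^2$ has a finite moment generating function near $0$. The method of
moments now gives the joint limit. \hfill$\Box$

\head{Proof of Theorem 3.1.} The constraint $\tau^2=\hat\tau^2$ defines the line
$p(u):=(u,\hat v-u)$, along which $\theta$ increases with $u$. The condition
$c\in\cC$ restricts $u$ to a fixed compact interval with $0$ in its interior.
Since $\hat v=O_P(1)$, this segment lies in a fixed box with probability
arbitrarily close to $1$, so Lemma~A.1 applies. By Lemma~A.2,
$|p(u)|_n\le2\sqrt N|u|+O_P(1)$ for large $n$. Thus, uniformly in $u$,
$$
S(p(u))=(e^{-u}-1)N(p(u))+o_P(N)\,|u|+O_P(\sqrt N). \eqno({\rm A}.7)
$$
With probability tending to $1$, this is positive at the left end of the interval
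and negative at the right end. So a root exists. Since
$|e^{-u}-1|N(p(u))\ge C^{-1}N|u|$, (A.7) also shows that the supremum of $|u|$
over all roots is $O_P(N^{-1/2})$.

On $|u|\le N^{-1/4}$, Part~3 of Lemma~A.1 and (A.4) give, uniformly,
$$
\frac{d}{du}S(p(u))=\partial_u^2\cL-\partial_u\partial_t\cL
=-N+\tr AH+O_P(N^{3/4})=-N(1+o_P(1)).
$$
Hence the root is unique with probability tending to $1$, and the corresponding
point $\hat p$ satisfies $|\hat p|_n=O_P(1)$. This proves Part~1.

In the expanding case it follows that $\hat p\to0$ in probability. For uniqueness
in $\Theta$, apply Part~1 with an interval $\cC$ whose interior contains
$\{\tau_0^2\theta^{2\nu}:\theta\in\Theta\}$. \hfill$\Box$

\head{Proof of Theorems 4.1 and 4.2.} By Part~1 of Lemma~A.1, any random point
$p$ satisfies the implication
$$
|p|_n=O_P(1)\ \hbox{ and }\ \partial_u\cL(p)=0\quad\Longrightarrow\quad
u={\cal Q}(A)/N+o_P(N^{-1/2}). \eqno({\rm A}.8)
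$$
This applies to the CGEM-EV point $\hat p=(\hat u,\hat t)$, for which also
$\hat t=\hat v-\hat u=\hat v+o_P(L^{-1/2})$. Together with Lemma~A.2, this proves
all statements of both theorems that do not involve ML.

Let $\check p$ be the ML point. The argument that follows is the same whether or
not $s$ is a parameter. Since $\cL(\check p)\ge\cL(0)$, Part~4 of Lemma~A.1 gives
$|\check p|_n=O_P(1)$. So $\check u$ is interior with probability tending to $1$,
and (A.8) applies. Hence $\hat c-\hat c_{\rm ML}=o_P(N^{-1/2})$.

In the expanding case $\check t\to0$ in probability, so that also
$\partial_t\cL(\check p)=0$ with probability tending to $1$. Integrating Part~3 of
Lemma~A.1 along $[0,\check p]$ and using (A.4), we obtain
$$
0={\cal Q}(H)-\check t\,\tr H^2+o_P(\sqrt L).
$$
By Corollary~2.3 and (A.4), $(\sqrt N\check u,\sqrt L\check t)$ is therefore
asymptotically normal, with independent components of variances $2$ and
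$2(2\pi)^d/\int r^2$. Since $\int r^2=(m/\nu)^2\theta_0^dJ(2)$, the second
variance is ${\rm v}_{\rm ML}$. As $\check u=o_P(L^{-1/2})$, Part~2 of Theorem~4.1
follows. Finally $J(m+1)=J(m)\,\nu/m$, so
$$
\frac{{\rm v}_{\rm EV}}{{\rm v}_{\rm ML}}=\frac{J(2m)J(2)}{J(m+1)^2},
$$
which is (4.1). \hfill$\Box$

\head{Proof of Theorem 4.3.} In our coordinates the system reads
$$
\tau_0^2e^{u+t}=\hat\tau_*^2+\sigma_0^2(1-e^s),\qquad
\partial_u\cL(p)=0,\qquad\partial_s\cL(p)=0 .
$$
Since $\hat v=O_P(1)$, the first equation gives, when $s=o_P(1)$,
$$
t=\hat v-u+O_P(1)\,|s| . \eqno({\rm A}.9)
$$

{\it Existence.} Consider the rectangle $\sqrt N|u|\le N^{1/4}$,
$\sqrt n|s|\le N^{1/4}$. With probability tending to $1$, the first equation
defines $t$ as a continuous function on it. By (A.9), $|p|_n=O_P(N^{1/4})$ there.
Lemma~A.1 then gives, uniformly on the rectangle,
$$
\partial_u\cL/\sqrt N=-\sqrt N\,u+o_P(N^{1/4}),\qquad
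\partial_s\cL/\sqrt n=-\sqrt n\,s+o_P(N^{1/4}).
$$
With probability tending to $1$, each of these functions has opposite signs on
the corresponding pair of opposite sides. The Poincar\'e--Miranda theorem then
provides a common zero.

\smallskip
{\it Limit law.} Let $\hat p$ be any sequence of solutions that is bounded in
probability. Parts~1 and~2 of Lemma~A.1 give
$\sqrt N|\hat u|+\sqrt n|\hat s|\le O_P(1)+o_P(1)|\hat p|_n$, and hence
$$
\sqrt N|\hat u|+\sqrt n|\hat s|\le O_P(1)+o_P(1)\sqrt L\,|\hat t| .
$$
In particular $\hat s=o_P(1)$. So (A.9) applies, and gives
$\sqrt L|\hat t|\le O_P(1)+o_P(1)(\sqrt N|\hat u|+\sqrt n|\hat s|)$. The two
inequalities together yield $|\hat p|_n=O_P(1)$.

Thus (A.8) applies, and $\hat t=\hat v+o_P(L^{-1/2})$ by (A.9). These are the only
facts about CGEM-EV used in the previous proof. Finally, Part~2 of Lemma~A.1 shows
that both $\hat s$ and $\check s$ equal ${\cal Q}(I-A)/n+o_P(n^{-1/2})$. By (A.4),
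${\cal Q}(I-A)/\sqrt n\toD{\cal N}(0,2)$. \hfill$\Box$

\head{Proof of Theorem 4.4.} The limit law was obtained in the proof of
Lemma~A.2. Fix $\varepsilon>0$ and consider the convex set
$$
\Big\{\Big(\int q,\int qr\Big):\ q\in C_c^\infty\hbox{ even},\
\int q^2\le\varepsilon\Big\}\subset\R^2 .
$$
For $d\ge4$, no nontrivial linear combination of $1$ and $r$ belongs to $L^2$. So
this set is contained in no half-plane, and it is therefore the whole plane.
Choose $q_1$ and $q_2$ that are mapped to $(1,0)$ and $(0,1)$. By (A.1) and the
Cauchy--Schwarz inequality, for large $n$ and all $(u,t)$,
$$
L^2(u^2+t^2)\le C\sum_{j=1}^2\{\tr M_{q_j}(uA+tH)\}^2
\le C'\varepsilon L\,\|uA+tH\|_F^2,
$$
where $C$ and $C'$ depend only on $d$. The Fisher information matrix for $(u,t)$
has quadratic form $\frac12\|uA+tH\|_F^2$. As $\varepsilon$ is arbitrary, its
inverse is $o(1/L)$. \hfill$\Box$

\head{Proof of Theorem 3.3.} Write $G=G_\alpha$, $\phi_\beta(x):=x/(x+\beta)^2$
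and $a:=G/(G+\beta)$. Integrals in $\lambda$ are over $[-\pi,\pi]$. The function
$G$ is continuous and nonconstant, with mean value $1$.

\smallskip
{\it Part 1.} The correlation $\rho(x)$ is proportional to $x^\nu{\cal K}_\nu(x)$,
where ${\cal K}_\nu$ is the modified Bessel function of the second kind, and
$(x^\nu{\cal K}_\nu)'=-x^\nu{\cal K}_{\nu-1}$. We use the representation of
Grosswald (1976) and Ismail (1977): for $\nu>0$ and $x>0$,
$$
\frac{{\cal K}_{\nu-1}(x)}{x\,{\cal K}_\nu(x)}=\int_0^\infty\frac{\mu(dz)}{x^2+z},
\qquad
\mu(dz):=\frac{2\,dz}{\pi^2z\,\{J_\nu^2(\sqrt z)+Y_\nu^2(\sqrt z)\}},
$$
where $J_\nu$ and $Y_\nu$ are the ordinary Bessel functions. It follows that
$$
x\rho'(x)=\rho(x)\int_0^\infty\Big(\frac z{z+x^2}-1\Big)\mu(dz).
$$
The numbers $z/(z+\alpha^2k^2)$, $k\in\mathbb Z$, are the Fourier coefficients of
a wrapped Laplace probability density $p_z$, which is even and positive on the
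circle. Hence
$$
\alpha\,\partial_\alpha G=\int_0^\infty(G*p_z-G)\,\mu(dz).
$$
The interchanges of sums and integrals, here and below, are justified by
$\sum_k\alpha|k\rho'(\alpha|k|)|<\infty$. Symmetrizing in $(\lambda,\lambda')$, we
get
$$
\Psi=-\frac12\int_0^\infty\!\!\iint
\{\phi_\beta(G(\lambda))-\phi_\beta(G(\lambda'))\}\{G(\lambda)-G(\lambda')\}\,
p_z(\lambda-\lambda')\,d\lambda\,d\lambda'\,\mu(dz).
$$
Since $\phi_\beta$ is strictly decreasing for $x\ge\beta$, this is positive when
$\beta\le\min G$.

\smallskip
{\it Small and large $\alpha$.} Let $G^+$ be the function $G_\alpha$ for the
regularity $\nu+1$. Formula (2.3) of [G] states that
$\alpha\,\partial_\alpha G=2\nu(G-G^+)$. Hence
$\Psi\ge2\nu(\int a^2-\int G^+/G)$. By Lemmas~2.1 and~2.2 of [G], as
$\alpha\downarrow0$ we have $\int G^+/G=O(\alpha)$, while $\int a^2$ is of exact
order $\alpha^{2\nu/(2\nu+1)}$ for each fixed $\beta>0$. Since $a$ decreases with
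$\beta$, we conclude that
$$
\Psi(\alpha,\beta)>0\quad\hbox{for small $\alpha$, uniformly for bounded }\beta.
\eqno({\rm A}.10)
$$
As $\alpha\to\infty$, $\rho(\alpha)$ is equivalent to a multiple of
$\alpha^{\nu-1/2}e^{-\alpha}$, and $\rho'(\alpha)\sim-\rho(\alpha)$. Thus,
uniformly in $\lambda$,
$$
G=1+2\rho(\alpha)\{\cos\lambda+o(1)\},\qquad
\partial_\alpha G=-2\rho(\alpha)\{\cos\lambda+o(1)\}.
$$
Since $\int\partial_\alpha G=0$, we may replace $\phi_\beta(G)$ by
$\phi_\beta(G)-\phi_\beta(1)$ in (3.1). A Taylor expansion then gives, uniformly
in $\beta\ge0$,
$$
\Psi(\alpha,\beta)=4\pi\alpha\,\rho(\alpha)^2
\Big\{\frac{1-\beta}{(1+\beta)^3}+o(1)\Big\}. \eqno({\rm A}.11)
$$

{\it Part 2.} By (A.10) and (A.11), there is a compact interval in $(0,\infty)$
such that $\Psi>0$ for all $\alpha$ outside it and all $\beta\le1/2$. On this
interval, $\Psi(\cdot,0)>0$ by Part~1. By continuity, $\Psi>0$ there for all
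sufficiently small $\beta$.

\smallskip
{\it Part 3.} If $\beta>1$, then (A.10) and (A.11) show that $\Psi(\cdot,\beta)$
changes sign, so it has a zero. Fix such a zero. Put
$k_1:=(2\pi)^{-1}\int G^2/a^2$, $k_2:=(2\pi)^{-1}\int a^2$ and
$e_n:=\hat\tau^2/\tau_0^2-1$. We use two facts from [G] (Theorem~3.1 and the proof
of Theorem~4.1), neither of which requires a small $\delta$. First,
$$
\sqrt n\,\big(e_n,\ S(\tau_0^2,\theta_0)/n\big)\toD
{\cal N}\left(0,\ 2\begin{bmatrix}k_1&1\\1&k_2\end{bmatrix}\right).
$$
Second, the derivatives of $S/n$ with respect to $\tau^2/\tau_0^2$ and $\theta$
converge in probability, locally uniformly, to continuous limits. At the true
parameter these limits are $-k_2$ and $-\Psi/(2\pi\theta_0)=0$.

If a $\sqrt n$-consistent root existed, the mean value theorem would give
$\sqrt n\,\{S(\tau_0^2,\theta_0)/n-k_2e_n\}\to0$ in probability. But this
quantity has limiting variance $2k_2(k_1k_2-1)$. By the Cauchy--Schwarz
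inequality, $k_1k_2\ge1$, with equality only if $a^2/G=\phi_\beta(G)$ is constant.
That is impossible, since the range of $G$ is a nondegenerate interval. So the
limiting variance is positive, a contradiction.

\smallskip
{\it Part 4.} We have $\Psi=2\pi\alpha\,\partial_\alpha\Phi$, where
$$
\Phi:=\frac1{2\pi}\int\Big\{\log(1+bG)-\frac{bG}{1+bG}\Big\}d\lambda .
$$
For $\nu=1/2$, put $x:=e^{-2\alpha}$, so that
$G=(1-x)/(1+x-2\sqrt x\cos\lambda)$. Put also $k:=1+b+(1-b)x$ and
$\Delta:=\sqrt{k^2-4x}$. The mean values of $\log(k-2\sqrt x\cos\lambda)$ and
$(k-2\sqrt x\cos\lambda)^{-1}$ are $\log\{(k+\Delta)/2\}$ and $1/\Delta$. The mean
value of $\log(1+x-2\sqrt x\cos\lambda)$ is $0$. Now define
$$
z:=\frac{\Delta}{1-x}=\Big\{(1-b)^2+\frac{4b}{1-x}\Big\}^{1/2}.
$$
Then
$$
\Phi=\log\frac{z+1+b}{z+1-b}-\frac bz,\qquad
\frac{d\Phi}{dz}=\frac{b\,\{2-b^2-(z-1)^2\}}{z^2\{(z+1)^2-b^2\}} .
$$
As $\alpha$ increases from $0$ to $\infty$, $z$ decreases from $\infty$ to $1+b$,
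with nonzero derivative. Hence $\Psi$ has the sign of $(z-1)^2+b^2-2$. If $b\ge1$,
this is always positive, because $z-1>b$. If $b<1$, it vanishes only at
$z=1+\sqrt{2-b^2}$, which is (3.2). \hfill$\Box$

\end{document}
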